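# Online Service Placement with Unrestricted Departures: Tight Dependence on the Window Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Service instances hosted on edge clouds may leave without warning. For polynomial local and migration costs of degree $p$ with non-negative coefficients, Wang et al. showed that greedy placement in a window of $T$ slots is asymptotically $(p^p+\delta)$-competitive. Their result requires bounded resource consumptions and a bounded number of unpredictable departures per slot. We drop both requirements. We assume instead that hosting a fixed set of instances on a fixed cloud becomes at most $\chi$ times more expensive during the window. For fixed $p$ and $T\ge\max\{2,\chi^5\}$, we prove that the optimal competitive ratio is $\Theta(\sqrt{\chi}\,T^{p/2})$. A deterministic polynomial-time algorithm that discounts distant slots attains this ratio, and the lower bound holds for randomized algorithms on two clouds. For fixed $p$ and $\chi$, undiscounted greedy placement has the larger ratio $\Theta(T^{p^2/(2p-1)})$. Finally, for fixed $p\ge2$, we give one algorithm that is $O(\chi T^{p/2})$-competitive without knowing $\chi$ and that keeps the $p^p+\delta$ guarantee under the assumptions of Wang et al.

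**Index Terms:** Competitive analysis, edge computing, online algorithm, polynomial costs, service migration, unknown durations

## 1 Introduction

Mobile applications often offload computation to small clouds at the network edge. Each task is served by an instance, and a controller decides where the instance starts and when it migrates. These decisions trade present cost against future cost. An expensive initial placement or migration pays off only if the instance stays long enough, and the controller usually does not know how long that will be.

Wang et al. [1] model this problem over a look-ahead window of $T$ slots. Their online algorithm assumes that each arriving instance will stay for its maximum lifetime, and chooses the sequence of clouds that increases the total cost the least. Their main guarantee [1, Proposition 4] concerns polynomial costs of degree $p$ (written $\Omega$ there). It bounds the competitive ratio by $p^p+\delta$ when the number of instances is large.

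That guarantee assumes that only a constant number of instances leave unpredictably in each slot. As the system grows, almost every lifetime must therefore be known exactly. This excludes, for example, a system in which each user disconnects with a fixed probability per slot. In this paper, we determine what can be guaranteed when departures are unrestricted.

### 1.1 Related Work

For jobs that never leave, greedy load balancing with $p$th-power costs was analyzed in [2]. Caragiannis [3] proved the ratio $(2^{1/p}-1)^{-p}$ and an asymptotically matching deterministic lower bound. The ratio $p^p$ is achievable for divisible jobs [4]. Li, Li, and Nagarajan [5] recently extended the upper bound of [3] to requests that use sets of resources with different exponents. Randomization improves the constant for quadratic load balancing [3], [6], [7]. These results do not allow unpredictable departures.

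For temporary jobs of unknown duration, the competitive ratio for the maximum load is polynomial in the number of machines [8], [9]. Better bounds are known when jobs may be reassigned [10] or machines are identical [11]. Azar, Buchbinder, and Epshtein [12] study unrelated machines with inaccurate predictions of durations, which is the setting closest to ours apart from [1]. In this line of work, a job has a fixed size on each machine and the objective is a norm of the momentary load vector. Our objective adds local and migration costs over time, and consumptions vary from slot to slot. The ratio then grows with $T$ even on two clouds.

We reuse several ideas. Comparing with peak planned loads, and the telescoping argument in Lemma 2, come from [1, Appendix C]. Lemma 1(i)–(ii) follows [3], [5]. Our hard inputs are built from rent-or-buy choices [13]. Combining a trusting algorithm with a robust one is also a known approach [14]. To our knowledge, the discounting rule, its analysis, and the resulting bounds are new.

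### 1.2 Main Contributions

We consider one window with the polynomial costs of [1]. An input has *drift* at most $\chi$ if hosting a fixed set of instances on a fixed cloud never becomes more than $\chi$ times as expensive later in the window. Cost decreases and migration costs are unrestricted. The ratios below do not depend on the number of clouds or instances.

1. We propose a *discounted* greedy algorithm with the same time-complexity as the algorithm of [1]. Given $\chi$, it is $O(p)^p\sqrt\chi\,T^{p/2}$-competitive for $T\ge\chi^5$, with arbitrary departures and consumptions (Proposition 1).
2. For $p\ge2$, we give a *combined* algorithm that strengthens [1, Proposition 4]. It has the asymptotic ratio $p^p+\delta$ under the assumptions made there, whatever the drift. It is also $O(p)^p\chi T^{p/2}$-competitive under arbitrary departures, without knowing $\chi$ (Proposition 2).
3. For $T\ge2$, every randomized algorithm has ratio at least $14^{-p}\sqrt\chi\,T^{p/2}/12$ (Proposition 3). Hence the exponents in item 1 are optimal, and a bound on the drift is necessary.
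4. For fixed $p$ and $\chi$, the algorithm of [1] has ratio $\Theta(T^{p^2/(2p-1)})$ (Proposition 4). For quadratic costs, discounting therefore lowers the ratio from $\Theta(T^{4/3})$ to $\Theta(T)$.

Section 2 formulates the problem. Sections 3 and 4 present the two algorithms. Section 5 gives the lower bound and the comparison with [1], and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

There are $K$ clouds, a window of slots $1,\dots,T$, and $M$ instances. As in the competitive analysis of [1], the predicted cost functions of the window are taken as given.

### 2.1 Definitions

Appendix A lists the main notations.

#### 2.1.1 Service Instances

Instance $i$ arrives at the beginning of slot $s_i$. It announces its consumptions and a latest departure slot $\hat d_i\le T$, where $\hat d_i=T$ if nothing is known about its lifetime. It leaves at the end of a slot $d_i\in[s_i,\hat d_i]$, which is revealed only then. The instance is *running* in slots $s_i,\dots,d_i$. Its departure is *unpredictable* if $d_i<\hat d_i$. Instances arriving in the same slot are placed one at a time.

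#### 2.1.2 Service Configurations

A *plan* for instance $i$ specifies a cloud for each slot in $[s_i,\hat d_i]$. Running on cloud $k$ in slot $t$ consumes $a_{ik}(t)\ge0$ units of the resource $(k,t)$. In slot $s_i$, this includes the initial placement. Moving from $k$ to $l\neq k$ between slots $t-1$ and $t$ consumes $b_{ikl}(t)\ge0$ units of the resource $(k,l,t)$. An instance inherited from the previous window has a given location in slot $0$.

We write $t(e)$ for the slot of resource $e$ and identify a plan with its consumption vector. Only the entries with $t(e)\le d_i$ are actually consumed.

#### 2.1.3 Costs

Each resource $e$ has a cost function $f_e$. It is a polynomial of degree at most $p$ with non-negative coefficients and $f_e(0)=0$. A load vector $\mathbf x$ costs
$$D(\mathbf x)\triangleq\sum_{t=1}^T D_t(\mathbf x),\qquad D_t(\mathbf x)\triangleq\sum_{e:\,t(e)=t}f_e(x_e).$$

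*Remark:* This covers the costs in [1, Proposition 4]. The migration cost $w(y,z)$ there also takes the local loads $y$ as arguments. However, it is convex and non-decreasing, and $w(\cdot,0)=0$. For $0<\alpha<1$, it follows that
$$w(0,z)\le w(y,z)\le\alpha\, w(y/\alpha,0)+(1-\alpha)\,w\big(0,z/(1-\alpha)\big).$$
Letting $\alpha\to0$ gives $w(y,z)=w(0,z)$.

### 2.2 Assumptions on the Input

Each of our upper bounds uses at most one of the following assumptions.

**Assumption 1 (Drift at most $\chi$, where $\chi\ge1$).** For every cloud $k$, all slots $r<t$, and every set $I$ of instances with $s_i\le r$ and $\hat d_i\ge t$,
$$f_{(k,t)}\Big(\sum_{i\in I}a_{ik}(t)\Big)\le\chi\, f_{(k,r)}\Big(\sum_{i\in I}a_{ik}(r)\Big).$$

For example, suppose that over the window the local cost coefficients grow by a factor of at most $\chi_1\ge1$, and each instance's local consumptions by at most $\chi_2\ge1$. Then the assumption holds with $\chi=\chi_1\chi_2^p$. We write $\rho\triangleq\chi^{1/p}$.

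**Assumption 2 ([1, Assumption 2]).** All local and migration consumptions are at most a constant $a_{\max}$. At most $B_d$ instances depart unpredictably in each slot.

### 2.3 Our Goal

Let ALG be the cost of the loads that an online algorithm actually consumes. Let OPT be the minimum cost of an offline placement that knows all arrivals and departures. The algorithm is *$\Gamma$-competitive* on a class of inputs if $\mathrm{ALG}\le\Gamma\cdot\mathrm{OPT}$ on each of them. For randomized algorithms, we use the expected cost on a fixed input. We seek the smallest $\Gamma$ under Assumption 1.

Fix an optimal offline placement. Its load vector is $\mathbf y^*$, and the part due to a set $I$ of instances is $\mathbf y^*_I$.

## 3 Online Service Placement with Discounted Costs

### 3.1 Procedure

The algorithm has an integer parameter $n\in[1,T]$. We cut the window into blocks of $h\triangleq\lceil T/n\rceil$ slots, so that slot $t$ lies in block $\beta(t)\triangleq\lceil t/h\rceil\le n$. A slot that is $m$ blocks ahead receives the weight
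$$\omega_m\triangleq\max\Big\{\frac1{(m+1)^2},\frac1n\Big\},\qquad 0\le m<n,$$
and we set $\omega_m=0$ for $m<0$. Note that $\omega_0=1$ and
$$\sum_{m<n}\omega_m\le\pi^2/6+1<3.\tag{1}$$
The algorithm maintains a *ledger* $\mathbf x$, which is the sum of the plans of the instances currently in the system.

> **Algorithm 1: Discounted placement with parameter $n$**
>
> 1. Initialize $\mathbf x=\mathbf 0$.
> 2. When instance $i$ arrives, give it a plan $\mathbf v_i$ that minimizes the *score*
> $$\sum_e\omega_{\beta(t(e))-\beta(s_i)}\,\big[f_e(x_e+v_e)-f_e(x_e)\big]$$
> over all its plans $\mathbf v$. Add $\mathbf v_i$ to $\mathbf x$.
> 3. When instance $i$ departs, subtract $\mathbf v_i$ from $\mathbf x$.

For $n=1$, this is [1, Algorithm 3], which we call *plain greedy*.

*Complexity:* Step 2 is a shortest-path problem with at most $T$ levels of $K$ nodes. As in [1], it takes $O(K^2T)$ cost evaluations.

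### 3.2 Performance Analysis

#### 3.2.1 Definitions and Basic Inequalities

Let $\mathbf x^i$ be the ledger just before instance $i$ is placed, and let $S_i$ be the score of its chosen plan. Define
$$\Delta_{ie}\triangleq f_e(x^i_e+v_{ie})-f_e(x^i_e),\qquad G_A(V)\triangleq(A+V)^p-A^p$$
for $A,V\ge0$. The function $G_A$ is convex and non-decreasing, and $G_A(0)=0$. Therefore
$$\sum_jc_j\,G_A(V_j)\le G_A\Big(\sum_jc_jV_j\Big)\quad\text{whenever all }c_j\ge1.\tag{2}$$

**Lemma 1.** Let $F(\mathbf x)=\sum_eF_e(x_e)$ be any finite sum of polynomials of the type in Section 2.1.3. All vectors below are non-negative.

(i) $F(\mathbf x)+F(\mathbf y)\le F(\mathbf x+\mathbf y)\le\big(F(\mathbf x)^{1/p}+F(\mathbf y)^{1/p}\big)^p$.

(ii) Suppose that $\mathbf z_i\le\mathbf Y$ for all $i$, $F(\mathbf Y)\le A^p$, and $F(\sum_i\mathbf u_i)\le V^p$. Then
$$\sum_i\big[F(\mathbf z_i+\mathbf u_i)-F(\mathbf z_i)\big]\le G_A(V).$$

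(iii) Suppose also that $\mathbf u_i\le\bar{\mathbf u}$ for all $i$, $F(\bar{\mathbf u})\le\eta^p$, and $0<V\le A+\eta$. Then the sum in (ii) is at most $p(A+\eta)^{p-1}V$.

*Proof.* (i) The first inequality holds for each monomial. For the second, write each monomial $\gamma x^r$ as $(\gamma^{1/p}x^{r/p})^p$. Then apply the subadditivity of $x^{r/p}$ and Minkowski's inequality.

(ii) By convexity, the increments of $F_e$ grow with the base point, and $u\mapsto F_e(Y_e+u)-F_e(Y_e)$ is superadditive. The sum is thus at most $F(\mathbf Y+\sum_i\mathbf u_i)-F(\mathbf Y)$. Now use (i) and the fact that $G_A(V)$ is non-decreasing in $A$.

(iii) The sum is at most $\nabla F(\mathbf Y+\bar{\mathbf u})\cdot\sum_i\mathbf u_i$. Let $c=(A+\eta)/V\ge1$. For $1\le r\le p$, the AM–GM inequality gives
$$rx^{r-1}y\le(r-1)x^r/c+c^{r-1}y^r\le(p-1)x^r/c+c^{p-1}y^r.$$
Summing over monomials and using (i) gives the bound $(p-1)(A+\eta)^p/c+c^{p-1}V^p=p(A+\eta)^{p-1}V$. ∎

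**Lemma 2.** If the instances of a set $I$ are in the ledger simultaneously, then $f_e(\sum_{i\in I}v_{ie})\le\sum_{i\in I}\Delta_{ie}$ for every $e$.

*Proof.* Add the members of $I$ in order of arrival. When $i$ arrived, the ledger contained all earlier members of $I$. By convexity, the increment due to $i$ is at most $\Delta_{ie}$. ∎

In particular, let $\mathbf x^{\max}$ be the entrywise maximum of the ledger over the whole run. Then
$$\mathrm{ALG}\le D(\mathbf x^{\max})\le\sum_iS_i\qquad\text{when }n=1.\tag{3}$$

The offline placement of instance $i$ ends at $d_i$, so it need not be a complete plan. For $r\in[s_i,d_i]$, let $\mathbf v_i^{[r]}$ be the plan that follows the offline placement through slot $r$ and then stays on the same cloud until $\hat d_i$.

**Lemma 3.** Suppose that Assumption 1 holds and that all instances of $I$ are running in slot $r$. Then $\mathbf u=\sum_{i\in I}\mathbf v_i^{[r]}$ equals $\mathbf y^*_I$ in slots $t\le r$, and $D_t(\mathbf u)\le\chi D_r(\mathbf y_I^*)$ for $t>r$.

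*Proof.* The first claim holds by definition. For $t>r$, these plans contain no migration. For each cloud $k$, apply Assumption 1 to the members of $I$ that are on $k$ in slot $r$ and have $\hat d_i\ge t$. Then sum over $k$. ∎

#### 3.2.2 Performance Gap

**Proposition 1 (Discounted Placement).** Under Assumption 1, Algorithm 1 satisfies
$$\max\Big\{\mathrm{ALG},\sum_iS_i\Big\}\le4\Big(\frac{p\Lambda}{\ln2}\Big)^p\mathrm{OPT},\qquad
\Lambda\triangleq3n+\frac{10\rho T}{n}+3\rho\min\{n,25\chi^2\}.$$
In particular, the factor multiplying OPT is at most

(a) $4(32p)^p\,\chi\,T^{p/2}$ if $n=\lceil\sqrt T\rceil$;

(b) $4(132p)^p\sqrt\chi\,T^{p/2}$ if $T\ge\chi^5$ and $n=\lceil\sqrt{\rho T}\rceil$.

*Proof.* See Appendix B. ∎

#### 3.2.3 Intuitive Explanation of the Weights

The weights of all slots add up to $O(T/n)$. This limits how much the algorithm invests in an instance that leaves at once, and gives the term $\rho T/n$. No future slot has weight below $1/n$. This limits how much it underestimates the cost of an instance that stays, and gives the term $n$.

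The gradual decay between these two levels controls the interaction between instances. A plan that will soon be abandoned still raises the scores of other arrivals. Since the weights change slowly, those arrivals value the plan at nearly the same weights as its owner did.

## 4 Combining Plain and Discounted Placement

Discounting is wasteful when the announced lifetimes are accurate. We now use it only to the extent that plain greedy has already been misled.

### 4.1 Procedure

> **Algorithm 2: Combined placement**
>
> 1. Run two copies of Algorithm 1 with separate ledgers: copy P with $n=1$, and copy Q with $n=\lceil\sqrt T\rceil$.
> 2. Maintain the total score $Z_Q$ of all instances given to Q so far. Also maintain the total score $R$ of the instances given to P that have already departed unpredictably.
> 3. Give an arriving instance to Q if $Z_Q<R$, and to P otherwise.

*Complexity:* Each arrival again takes $O(K^2T)$ cost evaluations. The algorithm does not use $\chi$, $a_{\max}$, or $B_d$.

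### 4.2 Performance Analysis

**Proposition 2 (Combined Placement).** For $p\ge2$, Algorithm 2 has the following properties.

(a) Under Assumption 1, it is $6(64p)^p\chi\,T^{p/2}$-competitive.

(b) Under Assumption 2, for every $\delta>0$ there is a constant $C$ such that $\mathrm{ALG}\le(p^p+\delta)\,\mathrm{OPT}$ whenever $\mathrm{OPT}\ge C$. The constant depends only on $\delta$, $T$, $a_{\max}$, $B_d$, and the cost function $D$.

(c) Without unpredictable departures, it coincides with plain greedy.

*Proof.* See Appendix C. ∎

*Remark:* Part (b) is the guarantee of [1, Proposition 4]. That result is phrased for large $M$, and its proof takes the loads to grow with $M$. We state the growth condition in terms of OPT, because instances with zero consumption increase $M$ without changing anything. With the positive linear cost terms assumed in [1], large $M$ implies large OPT as soon as first-slot consumptions are bounded away from zero.

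## 5 Limits of Online Placement

Both lower bounds use the following system $\mathcal S(N,\rho)$ with two clouds.

- Every resource has cost $f(y)=y+y^p$, and every instance announces $\hat d_i=T$.
- On cloud 1, an instance consumes $1$ in its arrival slot and $\rho$ in each later slot.
- On cloud 2, it consumes $N$ in its arrival slot and nothing later.
- A migration consumes $\rho T$.

Since $f(\rho y)\le\rho^pf(y)$, the drift is at most $\rho^p$.

### 5.1 Lower Bound for All Algorithms

**Proposition 3 (Lower Bound).** Let $p\ge1$, $T\ge2$, and $\chi\ge1$. Every randomized online algorithm has competitive ratio at least
$$\frac{\sqrt\chi\;T^{p/2}}{12\cdot14^p}$$
on inputs with two clouds and drift at most $\chi$. This holds with fixed cost functions, consumptions at most $\rho T$, and arbitrarily large $M$ and OPT. It holds even if the algorithm sees all arrivals of a slot together and may revise its plans in every slot.

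*Proof.* See Appendix D. ∎

Together with Proposition 1(b), this determines the optimal ratio.

**Corollary 1.** For $T\ge\max\{2,\chi^5\}$, the optimal deterministic and randomized competitive ratios under Assumption 1 are both $\Theta(\sqrt\chi\,T^{p/2})$. The implied constants depend only on $p$.

*Remark:* No algorithm satisfies both (a) and (b) of Proposition 2 when $p=1$ and $T$ is large. To see this, let all $M$ instances arrive in slot 1 of $\mathcal S(T/2,1)$. If they all stay, an instance costs at least $2T$ when started on cloud 1, and $T$ when kept on cloud 2. A ratio of $3/2$ thus requires starting at least half of them on cloud 2 in expectation. If they all leave after slot 1 instead, that choice costs at least $MT/2$, while $\mathrm{OPT}\le2M$.

### 5.2 Performance of Plain Greedy

**Proposition 4 (Plain Greedy).** For fixed $p\ge1$ and $\chi\ge1$, the competitive ratio of plain greedy under Assumption 1 is $\Theta(T^{p^2/(2p-1)})$ as $T\to\infty$.

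*Proof.* See Appendix E. ∎

The exponent exceeds $p/2$ by more than $1/4$, so plain greedy is suboptimal for every degree. The case $p=1$ also shows that its optimality for linear costs [1, Proposition 3] does not hold against an offline placement that foresees unpredictable departures.

## 6 Conclusions

We have determined the competitive ratio of service placement with polynomial costs, bounded drift, and unrestricted departures. For $T\ge\max\{2,\chi^5\}$, it is $\sqrt\chi\,T^{p/2}$ up to a factor depending only on $p$. For $p\ge2$, the optimal dependence on $T$ and the $p^p+\delta$ guarantee of [1] can be obtained by one algorithm.

The dependence of the constant factor on $p$ remains open, as does the exact ratio when the drift is large compared with the window. Our results are worst-case bounds for one window with given cost functions, and they do not account for errors in cost prediction.

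## Appendix A: Summary of Notations

| Notation | Description |
|---|---|
| $s_i,\ d_i,\ \hat d_i$ | Arrival slot, actual last slot, and announced last slot |
| $D,\ D_t$ | Cost of the window and of slot $t$ |
| $\chi,\ \rho$ | Drift bound and its $p$th root |
| $h,\ \beta(t),\ \omega_m$ | Block length, block of slot $t$, and discount weight |
| $\mathbf x^i,\ \mathbf v_i$ | Ledger before instance $i$ is placed, and its chosen plan |
| $S_i,\ \Delta_{ie}$ | Score of that plan, and its undiscounted increment on $e$ |
| $\mathbf v_i^{[r]}$ | Plan that follows the optimum through slot $r$ and then stays |
| $G_A(V)$ | $(A+V)^p-A^p$ |

## Appendix B: Proof of Proposition 1

Instances arriving in different blocks minimize different functions. To compare them, we make one copy of the resource set for each block $j$ and call it *layer $j$*. Define
$$\Psi(\mathbf X)\triangleq\sum_j\sum_e\omega_{\beta(t(e))-j}\,f_e(X_{je}).$$
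Lemma 1 applies to $\Psi$. By (1), the weights of the slots in any one layer add up to at most $3h$. Let $Y_{je}$ be the largest value of the ledger entry $x_e$ during block $j$.

Put $\ell_i\triangleq\beta(d_i)-\beta(s_i)$. We divide the instances into three classes and give each instance a multiplier:
$$\phi_i\triangleq\begin{cases}5,&\ell_i\le1\quad\text{(short)},\\ 3\min\{n,25\chi^2\},&2\le\ell_i\le\lceil\chi\rceil\quad\text{(medium)},\\ 3n,&\ell_i>\lceil\chi\rceil\quad\text{(long)}.\end{cases}$$
Define $A\ge0$ by $A^p=\sum_i\phi_iS_i$.

**Lemma 4.** $\mathrm{ALG}\le\Psi(\mathbf Y)\le A^p$.

*Proof.* The actual load on $e$ equals its ledger entry after the arrivals of slot $t(e)$. This is at most $Y_{je}$ for $j=\beta(t(e))$, and that coordinate has weight $\omega_0=1$. This proves the first inequality.

Instance $i$ is in the ledger only during blocks $\beta(s_i),\dots,\beta(s_i)+\ell_i$. Applying Lemma 2 at the moment when each $Y_{je}$ is attained gives
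$$\Psi(\mathbf Y)\le\sum_i\sum_e\Delta_{ie}\sum_{c=0}^{\ell_i}\omega_{\beta(t(e))-\beta(s_i)-c}.$$
It therefore suffices to prove that $\sigma\triangleq\sum_{c=0}^{\ell_i}\omega_{m-c}\le\phi_i\omega_m$ for $0\le m<n$.

By (1), we always have $\sigma\le3\le3n\omega_m$, which settles the long instances. The inequality $\omega_{m-1}\le4\omega_m$ settles the short ones. For a medium instance there are two cases.

- If $m\le2\ell_i$, then $\sigma\le3\le3(2\ell_i+1)^2\omega_m$.
- If $m>2\ell_i$, then $m-c+1\ge(m+1)/2$ in every term. Hence $\sigma\le4(\ell_i+1)\omega_m\le3(2\ell_i+1)^2\omega_m$.

Since $2\ell_i+1\le2\lceil\chi\rceil+1\le5\chi$, the claim follows. ∎

Consider a set $I$ of instances and an alternative plan for each of them. Put each alternative plan in layer $\beta(s_i)$, and let $\mathbf U$ be the sum of these layered vectors. When the ledger $\mathbf x^i$ is put in the same layer, it is at most $\mathbf Y$. Adding the alternative plan to it increases $\Psi$ by exactly the score of that plan, which is at least $S_i$. Lemmas 1(ii) and 4 therefore give
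$$\sum_{i\in I}S_i\le G_A\big(\Psi(\mathbf U)^{1/p}\big).\tag{4}$$

**Lemma 5.** For every set $I$ of instances, $\sum_{i\in I}S_i\le G_A\big(h\,(3\chi\,\mathrm{OPT})^{1/p}\big)$.

*Proof.* Fix $\tau\in\{1,\dots,h\}$ and consider the members of $I$ with $s_i\equiv\tau\pmod h$. Give them the plans $\mathbf v_i^{[s_i]}$, and let $\mathbf U_\tau$ be the layered sum.

Each layer contains instances from a single arrival slot $s$. By Lemma 3, they cost at most $\chi D_s(\mathbf y^*)$ in every slot. Thus
$$\Psi(\mathbf U_\tau)\le3h\chi\sum_{s\equiv\tau}D_s(\mathbf y^*),\qquad\text{and so}\qquad\sum_\tau\Psi(\mathbf U_\tau)\le3h\chi\,\mathrm{OPT}.$$
Hölder's inequality gives $\sum_\tau\Psi(\mathbf U_\tau)^{1/p}\le h(3\chi\,\mathrm{OPT})^{1/p}$. Apply (4) for each $\tau$ and then (2). ∎

**Lemma 6.** Let $q\ge1$ be an integer. If $\ell_i>q$ for all $i\in I$, then
$$\sum_{i\in I}S_i\le G_A\Big(\big((1+3\chi/q)\,\mathrm{OPT}\big)^{1/p}\Big).$$

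*Proof.* Let $I_j$ be the members of $I$ that arrive in block $j$, ignoring empty sets. All members of $I_j$ are running in slots $jh+1,\dots,jh+qh$.

For $\tau\in\{1,\dots,qh\}$, give each $i\in I_j$ the plan $\mathbf v_i^{[jh+\tau]}$, and let $\mathbf U_\tau$ be the layered sum. All weights are at most $1$, so Lemma 3 gives
$$\Psi(\mathbf U_\tau)\le\sum_j\Big[D(\mathbf y^*_{I_j})+3h\chi\,D_{jh+\tau}(\mathbf y^*_{I_j})\Big].$$
The average of the right-hand side over $\tau$ is at most $(1+3\chi/q)\sum_jD(\mathbf y^*_{I_j})$. By Lemma 1(i), the last sum is at most OPT. Apply (4) with the best $\tau$. ∎

*Proof of Proposition 1.* Apply Lemma 5 to the short instances. Apply Lemma 6 with $q=1$ to the medium ones and with $q=\lceil\chi\rceil$ to the long ones. Multiply each bound by the multiplier of its class and use (2). This gives $A^p\le G_A(V)$, where
$$V=\Big(5h(3\chi)^{1/p}+3\min\{n,25\chi^2\}(4\chi)^{1/p}+3n\,4^{1/p}\Big)\mathrm{OPT}^{1/p}.$$
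Since $h\le2T/n$, we have $V\le\Lambda(4\,\mathrm{OPT})^{1/p}$.

The inequality $A^p\le G_A(V)$ reads $2A^p\le(A+V)^p$. Hence
$$A\le\frac{V}{2^{1/p}-1}\le\frac{pV}{\ln2}.$$
Both ALG and $\sum_iS_i$ are at most $A^p$, which proves the general bound.

In case (a), $\sqrt T\le n\le2\sqrt T$ gives $\Lambda\le22\rho\sqrt T$. In case (b), $T\ge\chi^5$ implies $n\le T$ and $\rho\chi^2\le\sqrt{\rho T}$, so $\Lambda\le91\sqrt{\rho T}$. Finally, $22/\ln2<32$ and $91/\ln2<132$. ∎

## Appendix C: Proof of Proposition 2

Let $\mathrm{ALG}_P$ and $\mathrm{ALG}_Q$ be the costs of the actual loads of the two copies, each taken alone. By Lemma 1(i),
$$\mathrm{ALG}^{1/p}\le\mathrm{ALG}_P^{1/p}+\mathrm{ALG}_Q^{1/p}.\tag{5}$$
Below, $Z_Q$ and $R$ denote final values, and $A^p$ is the total score of P. By (3), $\mathrm{ALG}_P\le A^p$. Also by (3), Lemma 1 applies to the scores of P, with $F=D$ and $\mathbf Y$ the entrywise maximum of P's ledger.

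**Part (a).** Let $\Gamma=4(32p)^p\chi T^{p/2}$. The instances given to Q form an input with drift at most $\chi$ and optimum at most OPT. By Proposition 1(a), both $\mathrm{ALG}_Q$ and $Z_Q$ are at most $\Gamma\,\mathrm{OPT}$.

Let $r$ be the slot in which P receives its last instance. The instances of P fall into three groups.

- Some departed unpredictably before slot $r$. By Step 3, applied to P's last instance, their total score is at most $Z_Q$.
- Some have $d_i=\hat d_i<r$. Their offline placements are complete plans, which we use as alternatives.
- The others are running in slot $r$. For them we use the alternatives $\mathbf v_i^{[r]}$.

The sum of the alternatives is at most $\mathbf y^*$ in slots up to $r$. By Lemma 3, it costs at most $\chi\,\mathrm{OPT}$ in each later slot. Its total cost is thus at most $V^p\triangleq\chi T\,\mathrm{OPT}$, and Lemma 1(ii) gives
$$A^p\le Z_Q+G_A(V).$$

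If $A^p>2Z_Q$, then $\frac32A^p\le(A+V)^p$, so $A\le pV/\ln\frac32\le3pV$. Since $T\le T^{p/2}$, we obtain $A^p\le2\Gamma\,\mathrm{OPT}$ whether or not $A^p>2Z_Q$. By (5),
$$\mathrm{ALG}\le2^{p-1}\cdot3\Gamma\,\mathrm{OPT}=6(64p)^p\chi T^{p/2}\,\mathrm{OPT}.$$

**Part (b).** Let $\bar{\mathbf u}$ have all entries equal to $a_{\max}$. Put $\eta=D(\bar{\mathbf u})^{1/p}$, $B=B_dT$, and $V=\mathrm{OPT}^{1/p}>0$. By Lemma 1(ii), each score of P is at most $G_A(\eta)\le p\eta(A+\eta)^{p-1}$. Hence
$$R\le pB\eta(A+\eta)^{p-1}.\tag{6}$$

Every instance of P not counted in $R$ has $d_i=\hat d_i$, so its offline placement is a complete plan. If $A\ge V$, Lemma 1(iii) and (6) give
$$A^p\le p(A+\eta)^{p-1}(V+B\eta).$$
By Bernoulli's inequality, $A^p/(A+\eta)^{p-1}\ge A-(p-1)\eta$. It follows that
$$A\le pV+p(B+1)\eta,\tag{7}$$
which also holds when $A<V$.

If Q receives any instance, then its total score just before its last instance is below $R$. Every resource used by a plan has weight at least $1/n$, where $n=\lceil\sqrt T\rceil$. By Lemma 2, the actual load of all instances of Q except the last therefore costs at most $nR$. The last instance adds at most $\bar{\mathbf u}$, so $\mathrm{ALG}_Q^{1/p}\le(nR)^{1/p}+\eta$.

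Combining this with (5)–(7) gives
$$\mathrm{ALG}^{1/p}\le pV+O\big((V+1)^{1-1/p}\big),$$
where the implied constant depends only on $p$, $T$, $B$, and $\eta$. Dividing by $V$ and letting $V\to\infty$ proves (b).

**Part (c).** Here $R=0$ at all times, so every instance is given to P. ∎

## Appendix D: Proof of Proposition 3

Let $H=\lfloor T/2\rfloor\ge T/3$ and $N=\lfloor\sqrt{\rho H}\rfloor\ge\frac12\sqrt{\rho H}$. We use the system $\mathcal S(N,\rho)$ and an arbitrary integer $g\ge1$.

In each slot, $N$ groups of $g$ identical instances arrive. One group, chosen uniformly and independently of everything else, stays until slot $T$. We call its members *survivors*. The other groups leave at the end of their arrival slot.

An offline placement can put the survivors on cloud 2 and all other instances on cloud 1. Each cloud then has load at most $gN$ in each slot. Thus, for every outcome,
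$$\mathrm{OPT}\le2Tf(gN)\le4T(gN)^p.\tag{8}$$

Fix an online algorithm. Let $\xi_s$ be the expected fraction of the arrivals in slot $s$ that it starts on cloud 1. The surviving group is independent of this decision, so $g\xi_s$ survivors from slot $s$ start on cloud 1 in expectation. Let $J$ be the expected total number of migrations from cloud 1 to cloud 2. We use $f(y)\ge y^p$ and Jensen's inequality in each of three cases.

1. Suppose $\sum_{s\le H}\xi_s\le H/2$. The expected load of cloud 2 in slot $s$ is $gN^2(1-\xi_s)$. Hence $\mathbb E[\mathrm{ALG}]\ge H(gN^2/2)^p$.
2. Suppose $\sum_{s\le H}\xi_s>H/2$ and $J\le gH/4$. In each of the $T-H\ge H$ slots after slot $H$, the expected load of cloud 1 is at least $\rho gH/4$. Hence $\mathbb E[\mathrm{ALG}]\ge H(\rho gH/4)^p$.
3. Suppose $J>gH/4$. An expected consumption of at least $\rho TgH/4$ falls on at most $T$ migration resources. Hence $\mathbb E[\mathrm{ALG}]\ge T(\rho gH/4)^p$.

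Since $\rho H\ge N^2$, we have $\mathbb E[\mathrm{ALG}]\ge H(gN^2/4)^p$ in all cases. By (8), some fixed input has ratio at least
$$\frac H{4T}\Big(\frac N4\Big)^p\ge\frac1{12}\Big(\frac{\sqrt{\rho T}}{8\sqrt3}\Big)^p\ge\frac{\sqrt\chi\,T^{p/2}}{12\cdot14^p}.$$
The system does not depend on $g$, and $\mathrm{OPT}\ge M=gNT$ grows without bound as $g\to\infty$. ∎

## Appendix E: Proof of Proposition 4

**Lower bound.** Let $T$ be large and $H=\lfloor T/4\rfloor$. Let $N$ be the largest integer with $N^{2p-1}<H^p$, so that $N=\Theta(T^{p/(2p-1)})$.

In the system $\mathcal S(N,1)$, release $N$ instances in each slot. One of them stays until slot $T$, and the others leave at the end of the slot. The survivor is an instance that plain greedy started on cloud 1, if there is one. Because the algorithm is deterministic, this defines a fixed input. The bound (8) holds for it with $g=1$.

The plan that stays on cloud 2 has score at most
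$$f(N^2)-f(N^2-N)\le2pN^{2p-1}<2pH^p.$$
A plan containing a migration has score at least $T^p\ge2pH^p$, so no such plan is chosen. Once cloud 1 holds $H$ survivors, staying there from a slot $s\le2H$ has score at least $2H\cdot pH^{p-1}$, so that plan is not chosen either.

Every slot in which an arrival is placed on cloud 1 adds a survivor there. Hence at most $H$ of the first $2H$ slots are of this kind. In each of the others, cloud 2 has load $N^2$. Thus $\mathrm{ALG}\ge HN^{2p}$, and the ratio is at least $HN^p/(4T)=\Omega(T^{p^2/(2p-1)})$.

**Upper bound.** If $\mathrm{OPT}=0$, then $\mathrm{ALG}=0$ by Proposition 1. Otherwise, scale the cost functions so that $\mathrm{OPT}=1$. Define
$$A^p=\max\Big\{1,\sum_iS_i\Big\},\qquad W^p=\sum_i(d_i-s_i+1)S_i.$$
We use the bound $G_A(V)\le2^p(A^{p-1}V+V^p)$, which follows from the binomial theorem for all $A,V\ge0$. The implied constants below depend on $p$ and $\chi$.

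Fix a slot $r$. By Lemma 3, the plans $\mathbf v_i^{[r]}$ of the instances running in $r$ together cost at most $V_r^p\triangleq1+\chi TD_r(\mathbf y^*)$. By (3) and Lemma 1(ii), the scores of these instances add up to at most $G_A(V_r)$.

We have $\sum_rV_r^p\le2\chi T$, so $\sum_rV_r=O(T)$ by Hölder's inequality. Summing over $r$ gives
$$W^p\le\sum_rG_A(V_r)=O(TA^{p-1}).\tag{9}$$

Next, use one layer per slot, with $F(\mathbf X)=\sum_sD(\mathbf X_s)$. Let $\mathbf Y_s$ be the ledger after the arrivals of slot $s$. Then $\mathbf x^i\le\mathbf Y_{s_i}$ for every $i$, and Lemma 2 gives $F(\mathbf Y)\le W^p$.

Put the alternative plan $\mathbf v_i^{[s_i]}$ of each instance in layer $s_i$. By Lemma 3, the sum of these plans has $F$-value at most $\sum_s\chi TD_s(\mathbf y^*)=\chi T$. Lemma 1(ii) and (9) now give
$$\sum_iS_i\le G_W\big((\chi T)^{1/p}\big)=O\big(W^{p-1}T^{1/p}+T\big)=O\big(TA^{(p-1)^2/p}\big).$$
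Since $p-(p-1)^2/p=(2p-1)/p$, we obtain $A^{(2p-1)/p}=O(T)$. By (3), $\mathrm{ALG}\le A^p=O(T^{p^2/(2p-1)})$. ∎
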